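# Stable Mixed Equilibria of Learning Algorithms in Large Gaussian Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the Nash equilibria of a large random game that are locally stable for the linear reward-penalty learning algorithm. The game is $N\times N$ with independent Gaussian payoffs, both players use the same parameters, and the penalty tends to zero for each fixed game. With probability tending to one as $N\to\infty$, the number of stable equilibria is $\exp\{(1+o(1))(\ln\ln N)^3/(2\pi^2)\}$, and the largest number of actions that a player mixes in a stable equilibrium is $(27/(8\pi^2)+o(1))(\ln\ln N)^2$. In particular, almost all such games have stable mixed equilibria, whether or not they have pure ones. The same laws hold for logit dynamics and Boltzmann Q-learning at vanishing temperature.

**Key Words.** Nash games, learning algorithms, bimatrix games, random games, random matrices.

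## 1. Introduction

This paper asks which equilibria of a large matrix game can be learned by two players who observe only their own wins and losses. Papavassilopoulos (Ref. 1) settled the $2\times2$ case for the linear reward-penalty algorithm of Ref. 2. There, pure equilibria are stable, while a mixed equilibrium is stable only if it is the sole equilibrium. He asked whether this pattern persists in larger games.

We show that it fails in almost every large game with independent Gaussian payoffs, and we find the law that replaces it. Put

$$L=\ln\ln N,\qquad \gamma=4\pi/(3\sqrt6).$$

For equal learning parameters and vanishing penalty, the number of locally stable equilibria in which each player mixes $k\ge2$ actions is, with high probability,

$$\exp\{(k-1)L-\gamma k^{3/2}+o(kL)\},$$

as long as $k\le(1-\epsilon)L^2/\gamma^2$. Beyond $(1+\epsilon)L^2/\gamma^2$, every equilibrium is unstable. The result is local. It counts the limits that learning reaches with positive probability, and does not assert that a typical run converges.

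Such a game has no pure equilibrium with probability tending to $1/e$ (Ref. 3), although its expected number of equilibria is exponential in $N$ (Ref. 4). The closest earlier results are those of Ref. 5, where equilibria with small supports are obtained from facets of random polytopes, and of Ref. 6, where two-point evolutionarily stable strategies of one-population games are counted. We use the polytope viewpoint of these papers. Pure best-response cycles in random games are studied in Ref. 7.

The general results on learning mixed equilibria are mostly negative. Such equilibria are never asymptotically stable for unperturbed follow-the-regularized-leader dynamics (Ref. 8). They are stable for all perturbed best-response dynamics only in games equivalent to zero-sum games (Ref. 9). For large games with independent Gaussian payoffs, the simulations and path-integral calculations of Ref. 10 indicate chaos when memory loss is small; the calculations take $N\to\infty$ first. We know of no earlier determination of the number or the size of the stable mixed equilibria of these games.

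Stability requires a certain random matrix of order $k-1$ to have only negative real eigenvalues. For a Gaussian matrix, or a product of two, the probability of a real spectrum decays exponentially in $k^2$ (Refs. 11 and 12). Our matrix is weighted by the equilibrium probabilities, and very uneven weights push its eigenvalues apart. Balancing this gain against the rarity of such weights gives the exponent $\gamma k^{3/2}$.

Section 2 gives the model and the stability conditions. Section 3 determines the exponent. Section 4 passes from expected numbers to actual numbers and ends with the main result, Theorem 4.1.

## 2. The $N\times N$ Matrix Game

When the players use probability vectors $p,q\in R^N$, their actions earn the payoff vectors $u=Aq$ and $\tilde u=Bp$. A tilde marks quantities of player 2. For almost every pair $A,B$, there are finitely many equilibria, the two supports of each have the same size, and unused actions are strictly inferior.

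### 2.1. Problem Statement

The entries of $A$ and $B$ are probabilities of success, unknown to both players. Player 1 draws an action $i$ from $p$ and updates by

$$\begin{aligned}&p\leftarrow p+\theta(e_i-p),&&\text{after a success},\\&p_i\leftarrow(1-\theta\lambda)p_i,\quad p_j\leftarrow p_j+\theta\lambda p_i/(N-1)\ \ (j\ne i),&&\text{after a failure}.\end{aligned}\tag{1}$$

Player 2 does the same, with the same $\theta$ and $\lambda$. This is the scheme of Ref. 1, Section 3, with a misprinted sign corrected. Its differential equation is

$$\dot p_i=p_i(u_i-p^Tu)+\frac{\lambda}{N-1}\big[\Theta-Np_i^2(1-u_i)\big],\qquad\Theta=\sum_jp_j^2(1-u_j),\tag{2}$$

together with the corresponding equation for $q$. Let $\operatorname{sm}(z)_i=e^{z_i}/\sum_je^{z_j}$. We also treat the logit and Boltzmann Q-learning equations,

$$\dot p=\operatorname{sm}(u/\lambda)-p,\tag{3}$$

$$\dot p_i=p_i\Big[u_i-\lambda\ln p_i-\sum_jp_j(u_j-\lambda\ln p_j)\Big].\tag{4}$$

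The game is drawn once, according to

$$a_{ij}=\tfrac12+\sigma\alpha_{ij},\qquad b_{ji}=\tfrac12+\sigma\beta_{ji},\qquad0<\sigma\le1/(10\sqrt{\ln N}),\tag{5}$$

where all $\alpha_{ij},\beta_{ji}$ are independent standard normal variables. With probability tending to one, they are bounded by $2.5\sqrt{\ln N}$, so that all entries lie in $[1/4,3/4]$. Statements about the dynamics refer to this event.

We shall see that each equilibrium is the limit, as $\lambda\to0$, of a locally unique rest point $z_\lambda$. The equilibrium is called *stable* if, for all small $\lambda>0$, every eigenvalue of the Jacobian at $z_\lambda$ has negative real part. It is called *unstable* if, for all small $\lambda>0$, some eigenvalue has positive real part. We seek the number $S_k$ of stable equilibria with supports of size $k$. The letters $c,C$ denote positive constants that may change from line to line.

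### 2.2. Local Analysis

Fix an equilibrium $(x,y)$ with supports $I,J$ of size $k$, and regard $x,y$ as vectors in $R^k$. Put $n=k-1$. Let $\Pi$ be the orthogonal projection onto $\mathcal H=\{z\in R^k:\sum z_i=0\}$, and let $\Sigma_x=\operatorname{diag}(x)-xx^T$. Define

$$X=\Pi\alpha_{IJ},\qquad\tilde X=\Pi\beta_{JI},\qquad K=X\Sigma_y\tilde X\Sigma_x:\mathcal H\to\mathcal H.\tag{6}$$

Indifference on the supports means that $Xy=0$ and $\tilde Xx=0$. Almost surely, these kernels are lines, and $K$ has simple nonzero eigenvalues. We call the equilibrium *elliptic* if these eigenvalues are all real and negative. Pure equilibria are elliptic by convention.

Let $\sigma\Delta_m$ and $\sigma\tilde\Delta_m$ be the payoff deficits of the unused actions, and let $\Delta$ be the least of the $\Delta_m,\tilde\Delta_m$. At $\lambda=0$, the Jacobian of (2) is block triangular, with eigenvalues

$$\pm\sigma\sqrt\kappa\quad(\kappa\in\operatorname{spec}K),\qquad-\sigma\Delta_m,\qquad-\sigma\tilde\Delta_m.$$

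This pairing is classical; see Ref. 9. The implicit function theorem gives $z_\lambda$, and a nonelliptic equilibrium is unstable.

In the elliptic case, we need the first-order motion of the imaginary eigenvalues. Use coordinates $\xi\in\mathcal H$ and $\chi_m$, $m\notin I$, defined by

$$p_m=\frac{\lambda\chi_m}{N-1},\qquad p_I=\Big(1-\sum_{m\notin I}p_m\Big)\operatorname{sm}(\xi),$$

and likewise for $q$. Then (2) becomes

$$\dot\xi=\Pi u_I+\lambda\Pi f,\qquad\dot\chi_m=\chi_m(u_m-p^Tu)+\Theta+O(\lambda^2),\tag{7}$$

where $f_i=[\Theta/p_i-Np_i(1-u_i)]/(N-1)$. This system is smooth up to $\lambda=0$. At that value, the equations for $\xi,\tilde\xi$ are autonomous, and the rest point has $\chi_m=\Theta/(\sigma\Delta_m)>0$.

For an eigenvalue $-\omega^2$ of $K$, take real right and left eigenvectors $v,l$, with $|v|=1$ and $l^Tv=1$. Set

$$\tilde v=\tilde X\Sigma_xv/\omega,\qquad\tilde l^{\,T}=\omega\,l^T(\tilde X\Sigma_x)^{-1}.\tag{8}$$

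The simple eigenvalue $i\sigma\omega$ of (7) has left eigenvector $(l,i\tilde l,0,0)$ and right eigenvector $(v,-i\tilde v,\zeta,\tilde\zeta)$. Their product is 2. The second equation of (7) gives

$$\sigma(i\omega+\Delta_m)\zeta_m=\chi_m\,d(u_m-p^Tu)+d\Theta,$$

with the differentials evaluated on $(v,-i\tilde v)$. Hence $\zeta,\tilde\zeta$ depend only on the columns $J$ of $\alpha$ and the columns $I$ of $\beta$, and

$$\sigma|\zeta_m|,\ \sigma|\tilde\zeta_m|\le C\sqrt{k\ln N}\,(1+|\tilde v|)(1+\Delta^{-2}).\tag{9}$$

Consider the $\xi$ rows of the Jacobian at $z_\lambda$, up to $O(\lambda^2)$. The $\chi$ columns vanish, and the $\tilde\chi_m$ column is $\lambda\sigma\Pi\alpha_{Im}/(N-1)$. The $\tilde\xi$ block is real, so its variation changes only the imaginary part of the eigenvalue, to first order. The $\xi$ block is $\lambda D$, where

$$D=\partial_\xi\Pi f=-\nu\Sigma_x+O\big(k/(N\min_ix_i^2)\big),\tag{10}$$

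and $\nu\in[1/4,3/4]$ is player 1's failure probability at the equilibrium. The $\tilde\xi$ rows are analogous. The real part of the eigenvalue is therefore $\lambda\varrho/2+O(\lambda^2)$, with

$$\varrho=l^TDv+\tilde l^{\,T}\tilde D\tilde v+\Xi,\tag{11}$$

$$\Xi=\frac{\sigma}{N-1}\operatorname{Re}\Big[\sum_{m\notin J}\tilde\zeta_m\,l^T\alpha_{Im}+i\sum_{m\notin I}\zeta_m\,\tilde l^{\,T}\beta_{Jm}\Big].$$

Equations (3) and (4) are simpler. Fix $i\in I$. Their common rest points solve

$$\Pi(u_I-\lambda\ln p_I)=0,\qquad p_m=p_ie^{(u_m-u_i)/\lambda}\quad(m\notin I),$$

and the corresponding equations for $q$. Near the equilibrium, the exponentials extend smoothly by zero to $\lambda\le0$, so the implicit function theorem again gives $z_\lambda$. The eigenvalues there are $-1\pm\sigma\sqrt\kappa/\lambda$ for (3), and $\lambda$ times these for (4). Here $\kappa$ runs over the spectrum of the matrix (6) formed at $z_\lambda$ with all $N$ actions.

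That matrix is exponentially close, in $1/\lambda$, to a bounded matrix of rank $n$. Thus $n$ of its eigenvalues tend to those of $K$, and the others are exponentially small. Simple real eigenvalues remain real. These calculations give our first lemma.

**Lemma 2.1.** A nonelliptic equilibrium is unstable for (2), (3), and (4). An elliptic equilibrium is stable for (3) and (4). It is stable for (2) if $\varrho<0$ for every eigenvalue of $K$.

## 3. The Probability of a Negative Spectrum

This section does not involve $N$. Let $X,\tilde X$ be independent standard Gaussian maps from $R^k$ to $\mathcal H$, with $k\ge2$. Let $\mathcal A_k$ be the event that their kernels are spanned by positive probability vectors $y,x$, and that $K$ has simple negative eigenvalues. Let $\mathcal G_k\subset\mathcal A_k$ be the event that, in addition, for every eigenvalue,

$$\|X\|,\|\tilde X\|\le k,\qquad\max_i|kx_i-1|\le1/10,\tag{12a}$$

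$$|l|,\ |\tilde l|,\ |\tilde v|,\ 1/\min_jy_j\le C_0e^k,\tag{12b}$$

$$l^T\Sigma_xv\ge1/(2k),\qquad\tilde l^{\,T}\Sigma_y\tilde v\ge-1/(12k).\tag{12c}$$

The absolute constant $C_0\ge1$ is fixed below. We shall show that both events have probability $\exp\{-(\gamma+o(1))k^{3/2}\}$.

The kernel of $X$ is a uniformly distributed line. On the simplex, with $n$ of the components as coordinates, $y$ therefore has the subprobability density

$$\Gamma(k/2)\pi^{-k/2}|y|^{-k}=e^{O(k\ln k)}.\tag{13}$$

Given $y$, let $G$ be the restriction of $X$ to $y^\perp$. By the linear Blaschke–Petkantschin formula, its law is that of a standard Gaussian $n\times n$ matrix, reweighted in proportion to $|\det G|$. Let $P_y:\mathcal H\to y^\perp$ be $\Sigma_y$ followed by orthogonal projection. Then

$$K=GP_y\tilde GP_x,\qquad\|P_y\|\le1,\qquad|\det P_y|=\frac{\sqrt k}{|y|}\prod_jy_j.\tag{14}$$

Replacing $G$ by $OG$, for an orthogonal $O$, preserves its law and replaces $K$ by $OK$.

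### 3.1. An Integral Formula

By the *triangular factor* of an invertible matrix, we mean the factor $R$ with positive diagonal in its decomposition $QR$. Write its diagonal as $r_i=e^{-w_i}$, and put

$$\mathcal E(R)=\sum_{i<j}\varphi(w_i-w_j),\qquad\varphi(w)=-\ln(1-e^{-|w|}).$$

Notice that $\int\varphi=\pi^2/3$. The following computation is a real form of the fixed-flag method of Dedieu and Shub (Ref. 13; see also Ref. 14).

Fix an invertible $K_0$. For orthogonal $F$, write $K_0F=QR$ and define $O=-FQ^T$. Then $F^TOK_0F=-R$. Conversely, every $F$ that brings $OK_0$ to upper triangular form with negative diagonal is a preimage of $O$.

Let $\dot F=FZ$ and $\dot Q=QY$, with $Z,Y$ skew-symmetric, and denote strictly lower triangular parts by a subscript minus. Differentiation gives

$$Y_-=(RZ_-R^{-1})_-,\qquad\dot O=-F(Z-Y)Q^T.$$

The map $Z_-\mapsto Z_--(RZ_-R^{-1})_-$ is triangular when the entries are ordered by their distance from the diagonal. Hence the Jacobian of $F\mapsto O$ is

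$$\prod_{i<j}|1-r_j/r_i|\ge e^{-\mathcal E(R)},$$

with equality if $r_1>\dots>r_n$.

If $OK_0$ has simple negative eigenvalues, then $O$ has $2^nn!$ preimages, and $2^n$ of them have decreasing $r_i$. Repeated negative eigenvalues correspond to critical values, which form a null set. Applying the area formula to all preimages, and then to the decreasing ones, we obtain the following bounds.

**Lemma 3.1.** Let $O,F$ be Haar orthogonal matrices, and let $R$ be the triangular factor of $K_0F$. Let $\mathcal B$ be a Borel set of matrices with negative real spectrum, invariant under orthogonal conjugation. Then

$$\frac{E[1_{\mathcal B}(-R)e^{-\mathcal E(R)}]}{2^nn!}\le\Pr\{OK_0\in\mathcal B\}\le E[1_{\mathcal B}(-R)e^{-\mathcal E(R)}].$$

### 3.2. Upper Bound

Fix $0<s<1$. We claim that, uniformly over $w_1,\dots,w_n\ge0$,

$$\sum_{i<j}\varphi(w_i-w_j)+s\sum_iw_i\ge(\gamma\sqrt s-o(1))n^{3/2}.\tag{15}$$

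The function $\varphi_0(w)=\sum_{j\le j_0}e^{-j|w|}/j$ is positive definite and is at most $\varphi$. Its integral is $2z$, where $z=\sum_{j\le j_0}j^{-2}$. Put $b=2\sqrt{zn/s}$. Let $\rho(w)=s(b-w)/(2z)$ on $[-\sqrt b,b]$, and let $\rho=0$ elsewhere. Since $\varphi_0$ is even and decays exponentially,

$$(\varphi_0*\rho)(w)\ge s(b-w)-o(1),\qquad w\ge0.$$

Apply positive definiteness to the signed measure $\sum\delta_{w_i}-\rho(w)dw$. With Young's inequality, this yields

$$\sum_{i<j}\varphi(w_i-w_j)\ge\sum_i(\varphi_0*\rho)(w_i)-z\int\rho^2-O(n).$$

Here $z\int\rho^2=(1+o(1))sbn/3$. The left side of (15) is thus at least $(4\sqrt{zs}/3-o(1))n^{3/2}$. Letting $j_0\to\infty$ proves the claim.

Outside an event of probability $O(e^{-ck^2})$, we have $\|X\|,\|\tilde X\|\le k$, and so $\|K\|\le k^2$. For such $K$, the triangular factor of $KF$ satisfies $w_i+2\ln k\ge0$ and $\sum w_i=-\ln|\det K|$. Lemma 3.1 and (15) give

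$$\Pr(\mathcal A_k)\le e^{-(\gamma\sqrt s-o(1))n^{3/2}}E\big[|\det K|^{-s};\,x,y>0\big]+O(e^{-ck^2}).$$

The expectation is at most $e^{O(k\ln k)}$. Indeed, (13) and the Dirichlet integral bound the contributions of $P_x,P_y$. Under the reweighted law, $E|\det G|^{-s}\le C$, by Jensen's inequality. Letting $s\to1$, we conclude that

$$\Pr(\mathcal A_k)\le\exp\{-(\gamma-o(1))k^{3/2}\}.\tag{16}$$

### 3.3. The Triangular Factor for Uneven Weights

For the lower bound, we must evaluate $\mathcal E$ and control the eigenvectors. Fix $0<\eta<1$; constants may now depend on $\eta$. Define $\psi$ on $[0,1]$ by

$$\psi(0)=\eta,\qquad\psi'(u)=\pi/\sqrt{6(1+\eta-u)},$$

and put $s_i=\sqrt n\,\psi(i/n)$. Let $\mathsf e_m$ be the $m$th elementary symmetric function of $e^{-2s_1},\dots,e^{-2s_n}$. Suppose that $P$ is an $n\times n$ matrix whose exterior powers have Hilbert–Schmidt norms satisfying

$$\ln\|{\wedge^mP}\|_{HS}^2=\ln\mathsf e_m+O(\ln n),\qquad1\le m\le n.\tag{17}$$

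In this subsection, $G,\tilde G$ are independent standard Gaussian matrices, without reweighting, and $R$ is the triangular factor of $GP\tilde G$. Put

$$h=\lceil n^{1/5}\rceil,\qquad H=\lceil n^{2/5}\rceil,\qquad\delta=n^{-1/11}.$$

An estimate holds *typically* if, with suitable constants, it fails with probability $O(n^{-10})$. We write $\asymp$ for equality up to constant factors.

**Step 1. The Deterministic Profile.** Let $\mu_i(\vartheta)=1/(1+e^{2(s_i-\vartheta)})$. For real $m\in(0,n)$, define $\vartheta(m)$ by $\sum\mu_i=m$, and put $V=\sum\mu_i(1-\mu_i)$. Then $\vartheta'=1/(2V)$.

The spacings of the $s_i$ are of order $n^{-1/2}$. Comparing with geometric series, separately for $\vartheta<s_1$, $s_1\le\vartheta\le s_n$, and $\vartheta>s_n$, we get

$$V\asymp\min(m,\sqrt n,n-m),\qquad\sum\mu_i^2\asymp m\min(1,m/\sqrt n).$$

Consequently, the function $W(m)=\vartheta(m)-\frac12\ln[m(n-m)]$ satisfies

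$$W'(m)=\frac{\sum\mu_i^2}{2Vm}+\frac1{2(n-m)}\asymp\frac1{\min(\sqrt n,n-m)}.\tag{18}$$

If $m/n$ stays in a compact subset of $(0,1)$, then $\vartheta(m)=\sqrt n\,\psi(m/n)+O(1)$. A Riemann sum for $V$ then gives

$$W'(m)=(1+o(1))\psi'(m/n)/\sqrt n.\tag{19}$$

A sum of independent Bernoulli variables with means $\mu_i$ takes the value $j$ with probability proportional to $\mathsf e_je^{2\vartheta j}$. This sequence is log-concave, so $m$ is a mode when $e^{-2\vartheta}=\mathsf e_m/\mathsf e_{m-1}$. A mode of such a sum differs from its mean by at most one (Ref. 15). Thus, for $H/2\le m\le n-H/2$,

$$\ln(m\mathsf e_m/\mathsf e_{m-1})=g(m)+O(1/H),\qquad g(m)=\ln m-2\vartheta(m),\tag{20}$$

and $g'=O(1/H)$ in this range.

**Step 2. The Diagonal of $R$.** Let $d_m$ be the distance from the $m$th column of $P\tilde G$ to the span of the preceding columns. By rotation invariance of $G$, we have $r_m=d_m\varsigma_m$. The $\varsigma_m$ are independent chi variables with $n-m+1$ degrees of freedom, independent of $\tilde G$.

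By the singular value decomposition and the Cauchy–Binet formula,

$$d_1^2\cdots d_m^2\big/\big(m!\,\|{\wedge^mP}\|_{HS}^2\big)$$

is a convex combination of variables, each distributed as a product of independent variables $\chi_j^2/j$, $j\le m$. Such a product has mean one, and its moment of order $-1/4$ is $\prod_j(1+O(1/j))\le n^C$. By convexity, the combination obeys the same bounds. Hence, typically,

$$\sum_{i\le m}\ln d_i^2=\ln(m!\,\mathsf e_m)+O(\ln n),\qquad\text{for all }m.$$

For a block of $h$ consecutive indices in the range of (20), and any $m$ in that block, it follows that

$$\frac1h\sum_{\rm block}\ln d_i^2=g(m)+O\Big(\frac hH+\frac{\ln n}h\Big).\tag{21}$$

Given the first $m-1$ columns, $d_m$ is the norm of a centered Gaussian vector. Its covariance $C_m$ is the compression of $PP^T$ to the orthogonal complement of those columns, so $\tau_m=\operatorname{tr}C_m$ decreases with $m$. The variable $Z_m=d_m^2/\tau_m$ is conditionally a convex combination of $\chi_1^2$ variables. It has conditional mean one and a bounded conditional moment of order $-1/4$.

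Typically, therefore, every $\ln Z_m$ is $O(\ln n)$, and every block average of the $\ln Z_m$ is $O(1)$. By monotonicity, $\ln\tau_m$ lies between its averages over the blocks beginning and ending at $m$. Thus (21) gives

$$\ln\tau_m=g(m)+O(1),\qquad H/2+h\le m\le n-H/2-h.\tag{22}$$

To improve this, we show that, typically,

$$\|C_m\|\le C\tau_{m-h}/h.\tag{23}$$

The argument is the one used for randomized range finding in Ref. 16. Condition on the first $m-h-1$ columns. A unit vector $e$ orthogonal to the first $m-1$ columns satisfies $e^TC_me=|z|^2$, where $z=C_{m-h}^{1/2}e$. Moreover, $z$ lies in the kernel of an $h\times n$ standard Gaussian matrix $\Omega$, which represents the intervening columns.

Split $z=(z_1,z_2)$ along the top $\lfloor h/2\rfloor$ eigenvectors of $C_{m-h}$ and the remaining ones. The remaining part $C'$ of $C_{m-h}$ has norm at most $2\tau_{m-h}/h$, which bounds $|z_2|^2$. The standard bounds on Gaussian singular values give, with probability $1-O(e^{-ch})$ and for all such $e$,

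$$c\sqrt h\,|z_1|\le|\Omega_1z_1|=|\Omega_2z_2|\le\|\Omega_2C'^{1/2}\|\le C\sqrt{\tau_{m-h}}.$$

This proves (23).

By (22), (23), and Bernstein's inequality, typically $Z_m=1+O(\sqrt{\ln n/h})$ for $3H/4\le m\le n-3H/4$. We apply (21) and monotonicity once more, and use the concentration of $\varsigma_m$. Typically,

$$w_m=W(m)+O(\delta),\qquad H\le m\le n-H.\tag{24}$$

For all indices $j<m$, we also have, typically,

$$w_m-w_j\ge-C\ln n,\qquad|w_m-w_j|\ge n^{-C}.\tag{25}$$

The first bound follows from the monotonicity of $\tau_m$ and the logarithmic bounds on $\ln Z_m$ and $\ln\varsigma_m$. The second holds because $\ln\varsigma_m$ has density $O(\sqrt n)$. Finally, (18), (24), and $H=O(\delta\sqrt n)$ imply that

$$\text{every interval of length }\delta\text{ contains }O(\delta\sqrt n)\text{ of the }w_m.\tag{26}$$

**Step 3. The Value of $\mathcal E$.** Consider $\sum_{m\ne j}\varphi(w_m-w_j)$. By (25) and (26), the terms with $|w_m-w_j|\le\delta$ contribute $O(\delta\sqrt n\ln n)$, and the whole sum is $O(\sqrt n)$. The terms with distance in $[\delta,\epsilon]$ or beyond $1/\epsilon$ contribute $\sqrt n$ times a quantity that tends to zero with $\epsilon$.

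For $j/n$ in a compact subset of $(0,1)$, the remaining terms form a Riemann sum, by (19) and (24), apart from $O(H)$ bounded terms. The sum is then $(1+o(1))\pi^2\sqrt n/[3\psi'(j/n)]$. Therefore,

$$\mathcal E(R)=\Big[\frac{\pi^2}6\int_0^1\frac{du}{\psi'(u)}+o(1)\Big]n^{3/2}.\tag{27}$$

**Step 4. The Off-Diagonal Entries.** Write $R=\operatorname{diag}(r)U$. The columns of $GP\tilde G$ are exchangeable. Hence $U_{im}$, for $m>i$, has the law of $U_{i,i+1}$. The numbers $-(U^{-1})_{mi}$, $m<i$, are the coefficients of the projection of column $i$ on the earlier columns. Each of them therefore has the law of $U_{i-1,i}$.

Interchanging columns $i$ and $i+1$ replaces $r_i$ by a variable $r_i'$ with the same law, and

$$r_i'^2=r_i^2U_{i,i+1}^2+r_{i+1}^2.$$

For $H\le i<n-H$, (18) and (24) give $U_{i,i+1}^2=O(\delta)$, typically. For any $i$, given $G$ and the first $i-1$ columns, $r_i$ and $r_i'$ are norms of identically distributed centered Gaussian vectors. Thus, typically, $|U_{i,i+1}|\le r_i'/r_i\le n^C$.

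Put $b_i=C\sqrt\delta$ if $H<i<n-H$, and $b_i=n^C$ otherwise. By a union bound, with probability tending to one,

$$|U_{im}|\le b_i\quad(m>i),\qquad|(U^{-1})_{mi}|\le b_i\quad(m<i).\tag{28}$$

**Step 5. The Eigenvectors.** We use the triangular recursion familiar from Ref. 17. The left eigenvector of $R$ for $r_j$, normalized by $l_j=1$, vanishes before position $j$. It satisfies

$$(r_j-r_m)l_m=\sum_{j\le i<m}l_ir_iU_{im},\qquad m>j.$$

For $\Lambda_m=\sum_{j\le i\le m}b_ir_i|l_i|$, we obtain

$$|l_m|\le\frac{\Lambda_{m-1}}{|r_j-r_m|},\qquad\Lambda_m\le\Lambda_{m-1}\Big(1+\frac{b_m}{|e^{w_m-w_j}-1|}\Big).$$

Take the logarithm of the product of these factors. The indices with $b_m=n^C$ or $|w_m-w_j|\le2\delta$ contribute $O(\delta\sqrt n\ln n)$. By (25) and (26), the others contribute at most

$$C\sqrt{\delta n}\int_{w\ge-C\ln n,\ |w|\ge\delta}\frac{dw}{|e^w-1|}=O(\sqrt{\delta n}\,\ln n).$$

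Since $\Lambda_j=b_jr_j$ and $|r_j-r_m|\ge n^{-C}r_j$, we get $|l|\le e^{o(\sqrt n)}$.

The right eigenvector with $v_j=1$ vanishes after position $j$. The numbers $z_i=v_i/r_i$ satisfy

$$(e^{w_j-w_m}-1)z_m=\sum_{m<i\le j}(U^{-1})_{mi}z_i,\qquad m<j.$$

The same recursion, run downward with the sums of $b_i|z_i|$, gives $|v|\le e^{o(\sqrt n)}$. Also $l^Tv=1$. Steps 1–5 establish the next lemma.

**Lemma 3.2.** Uniformly over matrices $P$ satisfying (17), with probability tending to one, $R$ has simple eigenvalues, (27) holds, and all rank-one spectral projectors of $R$ have norm at most $e^{o(\sqrt n)}$.

### 3.4. Lower Bound

We make $x$ nearly uniform and put all the unevenness in $y$. This choice will secure (12c). Number the components from $0$ to $n$, and require that

$$e^{-s_i}\le y_i\le(1+1/n)e^{-s_i}\quad(1\le i\le n),\qquad\max_i|kx_i-1|\le e^{-\eta\sqrt n}.\tag{29}$$

By (13), this has probability at least $\exp\{-(\int_0^1\psi+\eta+o(1))n^{3/2}\}$. Fix such $x,y$.

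We have $P_y=M_2\operatorname{diag}(y_1,\dots,y_n)M_1$. Here $(M_1z)_i=z_i-y^Tz$, and $M_2z$ is the projection of $(-\sum z_i,z)$ onto $y^\perp$. Each of $M_1,M_2$ is an isometry on a subspace of codimension at most two. Both maps and their inverses have norm $O(\sqrt n)$. All their exterior powers, and those of their inverses, thus have norm at most $n^C$. Hence $P_y$ satisfies (17).

Next, $kP_x$ is within $O(e^{-\eta\sqrt n})$ of an isometry. If $\tilde G$ is standard Gaussian and $F$ is an independent Haar matrix, the law of $k\tilde GP_xF$ is therefore within $o(1)$ of the standard Gaussian law in total variation.

It follows that, for standard Gaussian $G,\tilde G$, there is probability at least $1/2$ that the triangular factor of $KF$ satisfies the conclusions of Lemma 3.2 and that

$$\|G^{\pm1}\|,\ \|\tilde G^{\pm1}\|\le k.\tag{30}$$

On (30), the density of the reweighted law is at least $e^{-O(k\ln k)}$. Moreover, (30) is unchanged when $G$ is replaced by $OG$. We may thus apply Lemma 3.1 conditionally on $G,\tilde G,x,y$. With probability at least

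$$\exp\Big\{-\Big[\eta+\int_0^1\Big(\psi+\frac{\pi^2}{6\psi'}\Big)du+o(1)\Big]n^{3/2}\Big\},\tag{31}$$

conditions (29) and (30) hold, and $K$ has simple negative eigenvalues whose projectors have norm at most $e^{o(\sqrt n)}$.

For large $k$, this event lies in $\mathcal G_k$. Condition (12a) is immediate. By (14) and (30), $\omega^{\pm1}\le e^{O(\sqrt n)}$, and the map $\tilde X\Sigma_x$ and its inverse have norm at most $k^C$. Thus (8) gives (12b), as well as

$$|l||v|,\ |\tilde l||\tilde v|\le e^{o(\sqrt n)}.$$

On $\mathcal H$, both $\Sigma_y$ and $\Sigma_x-k^{-1}\mathrm{Id}$ have norm $O(ne^{-\eta\sqrt n})$. This gives (12c).

As $\eta\to0$, the constant in the brackets of (31) tends to

$$\frac{2\pi}{\sqrt6}\int_0^1\sqrt{1-u}\,du=\gamma.$$

Finally, the construction with $\eta=1/2$ shows that $\Pr(\mathcal G_k)>0$ for all but finitely many $k$. For each of the others, take $X=\Pi$ and $\tilde X=-M\Pi$, where $M$ is symmetric on $\mathcal H$ with distinct eigenvalues in $(0,1)$. A neighborhood of this pair lies in $\mathcal G_k$, once $C_0$ is large enough. Together with (16), this completes the proof of the following statement.

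**Lemma 3.3.** We have $\Pr(\mathcal G_k)>0$ for every $k\ge2$. As $k\to\infty$, both $\Pr(\mathcal A_k)$ and $\Pr(\mathcal G_k)$ equal $\exp\{-(\gamma+o(1))k^{3/2}\}$.

## 4. The Number of Stable Equilibria

### 4.1. Expected Numbers

Let $\phi,\Phi$ be the standard normal density and distribution function. Fix $I,J$ of size $k\ge2$, and put $\hat y=y/|y|$ and $\hat x=x/|x|$. The matrix $X$, the mean row $\bar\alpha$ of $\alpha_{IJ}$, and the rows $\alpha_{mJ}$, $m\notin I$, are independent.

Given $X$, the rows in $I$ have the common height $\bar\alpha\hat y$ in the direction $\hat y$, and this height is normal with variance $1/k$. The other rows have independent standard normal heights. All of these are lower with probability

$$\varpi_k=\sqrt k\,(2\pi)^{n/2}\int\phi^k\Phi^{N-k}.$$

Substitute $s=1-\Phi$, and use $\phi\le Cs\sqrt{\ln(e/s)}$. For $s\ge1/N$, bound the logarithm by $\ln(eN)$ and use the beta integral. For $s<1/N$, use the monotonicity of $s^2\ln(e/s)$. The result is $\binom Nk\varpi_k\le C^k(\ln N)^{n/2}$. Thus the number $T_k$ of elliptic equilibria of size $k$ satisfies

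$$ET_k=\binom Nk^2\varpi_k^2\Pr(\mathcal A_k)\le C^ke^{nL}\Pr(\mathcal A_k),\qquad2\le k\le N.\tag{32}$$

For the lower bound, let $2\le k\le L^2$. Define $t$ by $1-\Phi(t)=1/N$, so that $t^2\sim2\ln N$ and $\phi(t)\sim t/N$. Call $(I,J)$ *good* if $\mathcal G_k$ occurs, if

$$t\le\bar\alpha\hat y\le t+1/t,\qquad|\bar\alpha-(\bar\alpha\hat y)\hat y^T|\le2,\qquad\alpha_{mJ}\hat y\le t-1/t\quad(m\notin I),\tag{33}$$

and if the corresponding conditions hold for $\beta$ and $\hat x$. A good pair supports an elliptic equilibrium.

Given $X$, the three conditions in (33) are independent. Their probabilities are at least $c^kt^nN^{-k}$, $3/4$, and $c$, respectively. The number $Y_k$ of good pairs therefore satisfies

$$EY_k\ge e^{nL-Ck\ln k}\Pr(\mathcal G_k).\tag{34}$$

We next check that good pairs give stable equilibria of (2). For a good pair, $\Delta\ge1/(t\sqrt k)$ and $e^k=N^{o(1)}$. By (10) and (12), the first two terms of (11) sum to at most

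$$-\frac1{8k}+\frac1{16k}+N^{-1+o(1)}.$$

Condition on the columns $J$ of $\alpha$ and the columns $I$ of $\beta$. These determine goodness and the coefficients in $\Xi$, while the vectors $\alpha_{Im},\beta_{Jm}$ in $\Xi$ remain independent standard Gaussians. When (9) holds, $\Xi$ is thus centered normal with variance at most $N^{-1+o(1)}$.

Consequently, $|\Xi|>N^{-1/4}$ has conditional probability at most $\exp(-N^{1/3})$. There are at most $N^{2k}$ pairs of size $k$. By Lemma 2.1, with probability tending to one,

$$Y_k\le S_k\le T_k,\qquad2\le k\le L^2.\tag{35}$$

### 4.2. The Variance

If $(I,J)$ is good, then (12a) and (33) show that each row $\beta_{jI}$, $j\in J$, has the form

$$\beta_{jI}=a\hat x^T+z^T,\qquad t\le a\le t+1/t,\quad z\perp\hat x,\quad|z|\le2k.\tag{36}$$

The rows $\alpha_{iJ}$, $i\in I$, have the same form with $\hat y$. For two pairs $(I,J)$ and $(I',J')$, there are three cases.

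**Case A.** Suppose that $I\cap I'$ and $J\cap J'$ are empty. The two events depend on different columns of $\alpha$ and $\beta$, so they are independent.

**Case B.** Suppose that $I=I'$ and that $J\cap J'$ is not empty. Condition on the goodness of $(I,J)$, on the columns $J$ of $\alpha$, and on $\beta_{JI}$. The rows $\beta_{mI}$, $m\notin J$, are then independent Gaussians, each conditioned on a half-space of probability at least $1/2$.

If $(I,J')$ is also good, (36) applied to a shared row gives $|\hat x-\hat x'|\le5k/t$. Cover this spherical cap by $k^{Ck}$ balls of radius $1/(kt)$, centered at unit vectors. If $\hat x'$ lies in the ball centered at $e$, then (36) gives $\beta_{mI}e\ge t-3/t$ for all $m\in J'$.

For each $m\notin J$, this inequality has conditional probability at most $C/N$. The conditional expected number of sets $J'$, including $J$ itself, is therefore at most

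$$k^{Ck}\sum_{d=0}^k\binom kd\binom Nd\Big(\frac CN\Big)^d\le k^{C'k}.$$

**Case C.** In all remaining situations, restrict the rows $I\cup I'$ of $\alpha$ to the columns $J\cup J'$. Likewise, restrict the rows $J\cup J'$ of $\beta$ to the columns $I\cup I'$. This gives $d\le4k$ independent standard Gaussian vectors, of dimension at most $2k$. If both pairs are good, each vector has squared norm at least $t^2$.

One of them has squared norm at least $t^2(1+1/(4k))$. Indeed, suppose first that $j\in J\cap J'$. Then there is an index $i\in I'\setminus I$, and (12a) and (36) give $\beta_{ji}\ge t/(2\sqrt k)$, in addition to $|\beta_{jI}|\ge t$. Otherwise $J$ and $J'$ are disjoint, and a row in $I\cap I'$ has squared norm at least $2t^2$.

For $u\ge2k$, we have $\Pr\{\chi_{2k}^2\ge u\}\le u^ke^{-u/2}$. For each $d$, there are at most $C^kN^d$ choices of the four sets. The total contribution of this case is thus at most

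$$\sum_{d\le4k}C^kN^d\big(Ct^{2k+1}/N\big)^de^{-t^2/(8k)}\le\exp\{O(k^2L)-t^2/(8k)\}=o(1).$$

The three cases yield

$$\operatorname{Var}Y_k\le k^{Ck}EY_k+o(1).\tag{37}$$

### 4.3. The Main Result

Fix $0<\epsilon<1$. By Lemma 3.3, (32), and (34), both $\ln EY_k$ and $\ln ET_k$ equal

$$(k-1)L-\gamma k^{3/2}+o(kL),$$

uniformly for $2\le k\le L^2$, as $N\to\infty$. Notice that $1/\gamma^2=27/(8\pi^2)<1$.

For $2\le k\le(1-\epsilon)L^2/\gamma^2$, this quantity is at least $c_\epsilon kL$. By (37) and Chebyshev's inequality, $Y_k<EY_k/2$ has probability at most $e^{-c_\epsilon kL/2}$. By Markov's inequality, $T_k>e^{\epsilon kL/2}ET_k$ has probability at most $e^{-\epsilon kL/2}$. Both bounds sum to $o(1)$ over $k$, and (35) transfers the estimates to $S_k$.

For $k\ge(1+\epsilon)L^2/\gamma^2$, (32) and Lemma 3.3 give $ET_k\le\exp(-c_\epsilon k^{3/2})$. These bounds also sum to $o(1)$.

Finally, $ET_1=1$, and $kL-\gamma k^{3/2}$ attains its maximum $L^3/(2\pi^2)$ at $k=3L^2/(2\pi^2)$. This determines the total count. With Lemma 2.1, we have proved the main theorem.

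**Theorem 4.1.** Let the game be drawn according to (5), and consider any one of the equations (2), (3), (4). Let $L=\ln\ln N$ and $\gamma=4\pi/(3\sqrt6)$. For each $0<\epsilon<1$, the following hold together with probability tending to one as $N\to\infty$.

(i) For every $k$ with $2\le k\le(1-\epsilon)\,27L^2/(8\pi^2)$, there are stable equilibria in which each player mixes exactly $k$ actions. Their number satisfies

$$\big|\ln S_k-(k-1)L+\gamma k^{3/2}\big|\le\epsilon kL.$$

(ii) Every equilibrium in which the players mix at least $(1+\epsilon)\,27L^2/(8\pi^2)$ actions each is unstable.

(iii) The number of stable equilibria, and the number of equilibria that are not unstable, both lie between

$$\exp\{(1-\epsilon)L^3/(2\pi^2)\}\qquad\text{and}\qquad\exp\{(1+\epsilon)L^3/(2\pi^2)\}.$$

We now return to the stochastic scheme (1). Start it in the interior, with step $\theta=1/(m+2)$ in round $m$. It is a Robbins–Monro process with bounded noise, so any limit is a rest point of (2). At a rest point, all $p_i>0$ and $u_i-p^Tu\le2\lambda$, and likewise for player 2. For small $\lambda$, the rest points are therefore exactly the points $z_\lambda$.

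Such a process converges with probability zero to a linearly unstable rest point, provided that the noise nearby is uniformly nondegenerate in every direction (Ref. 18, Theorem 1). This condition holds here. The increments $(e_i-p,e_j-q)$ that follow two successes affinely span the tangent space, and their probabilities are bounded below near $z_\lambda$.

The process converges with positive probability to an asymptotically stable rest point, provided that it can enter every neighborhood of that point at arbitrarily late times (Ref. 19, Theorem 7.3). This condition also holds. Every finite history consisting only of successes has positive probability. Along such a history, $p$ and $q$ are the empirical frequencies of the actions, up to $O(1/m)$. Theorem 4.1 thus has the following consequence.

**Corollary 4.1.** With probability tending to one, the game (5) has the following property. For all sufficiently small $\lambda>0$, depending on the game, the number of points to which the above decreasing-step scheme converges with positive probability satisfies the bounds of Theorem 4.1(iii). As $\lambda\to0$, these points approach distinct Nash equilibria, which include all the stable ones.

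## 5. Conclusions

For large bimatrix games with independent Gaussian payoffs, we have found the logarithm of the number of locally stable equilibria, and their largest support, both with sharp constants. Stable mixed equilibria are typical in these games, although they are a vanishing fraction of the expected number of equilibria and their supports grow very slowly.

Several questions are not answered here.

(i) We have not estimated the basins of the stable equilibria, nor compared them with possible cyclic or chaotic attractors.

(ii) The penalty tends to zero before $N$ grows. It would be useful to know how large it may be, as a function of $N$, without changing the count.

(iii) The proof uses Gaussian rotation invariance and equal learning parameters. Other payoff distributions, or widely separated learning speeds, may obey different laws.

## References

1. PAPAVASSILOPOULOS, G. P., *Learning Algorithms for Repeated Bimatrix Nash Games with Incomplete Information*, Journal of Optimization Theory and Applications, Vol. 62, No. 3, 1989.
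2. LAKSHMIVARAHAN, S., *Learning Algorithms: Theory and Applications*, Springer-Verlag, New York, 1981.
3. GOLDBERG, K., GOLDMAN, A. J., and NEWMAN, M., *The Probability of an Equilibrium Point*, Journal of Research of the National Bureau of Standards, Vol. 72B, pp. 93–101, 1968.
4. McLENNAN, A., and BERG, J., *Asymptotic Expected Number of Nash Equilibria of Two-Player Normal Form Games*, Games and Economic Behavior, Vol. 51, pp. 264–295, 2005.
5. BÁRÁNY, I., VEMPALA, S., and VETTA, A., *Nash Equilibria in Random Games*, Random Structures and Algorithms, Vol. 31, pp. 391–405, 2007.
6. HART, S., RINOTT, Y., and WEISS, B., *Evolutionarily Stable Strategies of Random Games, and the Vertices of Random Polygons*, Annals of Applied Probability, Vol. 18, pp. 259–287, 2008.
7. KARELAS, G. N., LUGOSI, G., and ZHANG, R. R., *Cycle Structure of Best-Response Dynamics in Random Bimatrix Games*, arXiv:2610.29153, 2026.
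8. VLATAKIS-GKARAGKOUNIS, E. V., FLOKAS, L., LIANEAS, T., MERTIKOPOULOS, P., and PILIOURAS, G., *No-Regret Learning and Mixed Nash Equilibria: They Do Not Mix*, Advances in Neural Information Processing Systems, Vol. 33, 2020.
9. HOFBAUER, J., and HOPKINS, E., *Learning in Perturbed Asymmetric Games*, Games and Economic Behavior, Vol. 52, pp. 133–152, 2005.
10. GALLA, T., and FARMER, J. D., *Complex Dynamics in Learning Complicated Games*, Proceedings of the National Academy of Sciences, Vol. 110, pp. 1232–1236, 2013.
11. EDELMAN, A., *The Probability that a Random Real Gaussian Matrix Has k Real Eigenvalues, Related Distributions, and the Circular Law*, Journal of Multivariate Analysis, Vol. 60, pp. 203–232, 1997.
12. FORRESTER, P. J., *Probability of All Eigenvalues Real for Products of Standard Gaussian Matrices*, Journal of Physics A, Vol. 47, 065202, 2014.
13. DEDIEU, J. P., and SHUB, M., *On Random and Mean Exponents for Unitarily Invariant Probability Measures on $GL_n(\mathbb C)$*, Astérisque, No. 287, pp. 1–18, 2003.
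14. ARMENTANO, D., CHINTA, G., SAHI, S., and SHUB, M., *Random and Mean Lyapunov Exponents for $GL_n(\mathbb R)$*, arXiv:2206.01091, 2022.
15. DARROCH, J. N., *On the Distribution of the Number of Successes in Independent Trials*, Annals of Mathematical Statistics, Vol. 35, pp. 1317–1321, 1964.
16. HALKO, N., MARTINSSON, P. G., and TROPP, J. A., *Finding Structure with Randomness: Probabilistic Algorithms for Constructing Approximate Matrix Decompositions*, SIAM Review, Vol. 53, pp. 217–288, 2011.
17. CHALKER, J. T., and MEHLIG, B., *Eigenvector Statistics in Non-Hermitian Random Matrix Ensembles*, Physical Review Letters, Vol. 81, pp. 3367–3370, 1998.
18. PEMANTLE, R., *Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations*, Annals of Probability, Vol. 18, pp. 698–712, 1990.
19. BENAÏM, M., *Dynamics of Stochastic Approximation Algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics, Vol. 1709, Springer, Berlin, pp. 1–68, 1999.
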